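# Denoising Score Distillation Beyond Linear Generators: An Exact High-Dimensional Law for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. proved that distilling a noisy diffusion teacher into a rank-$r$ linear generator removes all noise outside the clean subspace. We determine how much of this effect survives when the same bottleneck feeds an arbitrary $L$-Lipschitz decoder. We keep their Gaussian data model, exact scores and Fisher loss.

Fix the data noise $\sigma$ and a schedule whose variance is convex with positive initial slope. As $L\to\infty$ with $\log L\ll r\ll d$, every near-optimal student has squared Wasserstein error
$$(1+o(1))\,d\,\min\{\sigma^2,\ \sigma_{\min}^2(L^{2r/d}-1)\}.$$
We also find the limiting energy in the clean subspace. At the lowest diffusion noise level, the student's limiting signal-to-noise ratio never exceeds the teacher's. Finally, we give an example with $L=2$ and $\sigma\to0$ in which the teacher's error tends to zero while the error of every near-optimal student diverges. Both results extend to distillation with re-corruption when the noise level is underestimated.

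## 1 Introduction

Score distillation compresses a diffusion model into a one-step generator [3]. Chen et al. [1] found that it can also improve a teacher trained on noisy images, and called the resulting method denoising score distillation (DSD). They explain the improvement through a Gaussian model with an $r$-dimensional signal in $\mathbb R^d$. There, the best rank-$r$ linear student finds the clean subspace and reduces the squared Wasserstein error by $(d-r)\sigma^2$.

The rank constraint in that theorem represents the bottleneck of a neural network, so it is natural to ask whether a bottleneck is enough. The sequel [2, Appendix F.3] gives sufficient conditions for improvement by general generators, under assumptions on capacity and optimization. For other objectives, it is known that linear Wasserstein GANs perform PCA [4], that nonlinear generators can fill more dimensions than their input has [5], and that Lipschitz bounds obstruct the fitting of separated modes [6]. To our knowledge, the error of the optimal nonlinear student in the model of [1] has not been determined.

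We compute this error in high dimension. A Lipschitz bottleneck limits the *information* that a generator carries. The distillation loss spends that information on noise directions as well as signal directions. **In the regime we study, a bottleneck that suppresses noise suppresses the signal by a larger factor.**

Our contributions are:

- **An exact law.** For convex schedules, $L\to\infty$ and $\log L\ll r\ll d$, Theorem 1 gives the limiting noise energy, signal energy and Wasserstein error of every near-optimal student. It locates the threshold at which the gain of [1] disappears.
- **A student far worse than its teacher.** Theorem 2 reverses the Wasserstein inequality of [1] by an unbounded factor, using $2$-Lipschitz generators and vanishing data noise. It allows re-corruption at any fixed fraction of the true noise level below one.
- **A sharp Lipschitz construction.** Lemma 4 gives maps that attain both the Gaussian channel capacity and Efroimovich's information bound, up to $o(r)$ nats, when the power lies between the orders $r$ and $r^2$. This precision resolves the $r$ signal directions among the $d$ ambient ones.

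## 2 Background

### 2.1 Denoising Score Distillation

Let $p_X$ be the clean distribution and $p_Y=p_X*\mathcal N(0,\sigma^2I)$ the distribution learned by the teacher. DSD adds noise of an assumed level $\hat\sigma$ to the generator's output, whose law we denote by $p_G$. At diffusion time $t$, teacher and student have marginals
$$\pi_t=p_Y*\mathcal N(0,\sigma_t^2I),\qquad q_t=p_G*\mathcal N(0,(\hat\sigma^2+\sigma_t^2)I).$$
With exact scores, the Fisher objective is
$$\mathcal L(G)=\mathbb E_{t\sim\mathrm{Unif}(0,1)}\,\mathbb E_{x\sim q_t}\big|\nabla\log\pi_t(x)-\nabla\log q_t(x)\big|^2.\tag{1}$$
Theorem 1 of [1] concerns $\hat\sigma=0$. The algorithm of [1] takes $\hat\sigma=\sigma$, and Appendix A of that paper experiments with a misspecified $\hat\sigma$.

### 2.2 Information in Gaussian Channels

We write $\mathsf H$, $\mathsf I$ and $\mathsf J$ for differential entropy, mutual information and Fisher information. Let $Y\in\mathbb R^n$ have a density and a finite second moment, and let $W$ be an independent standard Gaussian. We use de Bruijn's identity and the entropy power inequality (EPI) [7]:
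$$\tfrac{d}{du}\mathsf H(Y+\sqrt uW)=\tfrac12\mathsf J(Y+\sqrt uW),\qquad e^{2\mathsf H(Y+\sqrt uW)/n}\ge e^{2\mathsf H(Y)/n}+2\pi eu.$$
Our lower bound combines Efroimovich's inequality [8, 9] with a conditional use of the EPI that goes back to Bergmans [10].

### 2.3 Nonlinear Codes

Folding a low-dimensional signal into a larger space is Shannon's idea of nonlinear modulation [11]. Soft covering shows that a noisy random codebook can imitate a Gaussian [12], and good codes have Gaussian estimation error below their decoding threshold [13]. Gaussian random fields were studied as encoders by Fyodorov [14] and Bereyhi et al. [15], using the replica method. Our construction uses such a field. What we add is a rigorous information estimate together with the asymptotically optimal Lipschitz constant.

## 3 Distillation with Lipschitz Generators

**Problem Statement.** We minimize (1) over Lipschitz generators with $r$ latent variables, for $0\le\hat\sigma<\sigma$, and compare the result with $p_X$. Along a sequence of problems with $r\to\infty$, we call generators *near-optimal* if their loss is within $o(r)$ of the infimum. This includes all global minimizers.

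**An Information Budget.** The student is always observed through noise of variance at least
$$s=\hat\sigma^2+\sigma_{\min}^2.$$
Through this noise, an $L$-Lipschitz generator transmits at most $K/2$ nats, where
$$K=r\log(1+L^2/s).$$
Imitating a Gaussian coordinate of variance $v$ costs $\frac12\log(1+v/s)$ nats. A linear generator can use only $r$ coordinates. We will show that a nonlinear one can divide its budget among all $d$ coordinates with negligible waste.

## 4 Theory

**Assumption 1 (Low-Rank Gaussian Data).** As in [1], $p_X=\mathcal N(0,EE^T)$ with $E\in\mathbb R^{d\times r}$, $r<d$ and $E^TE=I_r$, and the scores in (1) are exact.

**Assumption 2 (Convex Schedule).** The map $t\mapsto\sigma_t^2$ is continuous and convex on $[0,1]$. It starts at $\sigma_{\min}^2>0$ with right derivative $1/w>0$.

Schedules with $\sigma_t$ geometric or linear in $t$ satisfy this assumption, as does the polynomial schedule of [16].

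**Assumption 3 (Lipschitz Generator with a Bottleneck).** The generator ranges over all $L$-Lipschitz maps $G:\mathbb R^r\to\mathbb R^d$, and $p_G$ is the law of $G(Z)$ for $Z\sim\mathcal N(0,I_r)$.

Index $1$ will denote signal and index $0$ noise. Set $P_1=EE^T$, $P_0=I-P_1$, $d_1=r$ and $d_0=d-r$. The student's energy per direction is
$$v_i(G)=\mathbb E|P_iG(Z)|^2/d_i.$$
Apply [1, Theorem 1] with noise variance $\sigma^2-\hat\sigma^2$ and schedule $\sigma_t^2+\hat\sigma^2$. It shows that the best rank-$r$ *linear* student has
$$v_0=0,\qquad v_1=1+\sigma^2-\hat\sigma^2,\qquad W_2^2(p_G,p_X)\le r\sigma^4/4.\tag{2}$$
This student satisfies Assumption 3 whenever $L^2\ge1+\sigma^2$.

Put $u_t=\sigma_t^2-\sigma_{\min}^2$. Let $A_i=i+\sigma^2+\sigma_{\min}^2$ be the two covariance eigenvalues of $\pi_0$, and define
$$\kappa_i(a)=a\,\mathbb E_t\big[(a+u_t)^{-2}-(A_i+u_t)^{-2}\big],\qquad a>0.$$
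Lemma 1 shows that each $\kappa_i$ is strictly decreasing and vanishes at $A_i$.

**Theorem 1 (Exact law).** *Under Assumptions 1–3, fix $0\le\hat\sigma<\sigma$ and the schedule. Suppose that*
$$L\to\infty,\qquad\log L=o(r),\qquad r=o(d),\qquad\frac rd\log L\to R\in[0,\infty].$$
*Let $a_0^*=\min\{A_0,se^{2R}\}$, and let $a_1^*$ be the unique solution of $\kappa_1(a_1^*)=\kappa_0(a_0^*)$. Every near-optimal sequence of generators satisfies*
$$v_i(G)\to v_i^*:=a_i^*-s\qquad(i=0,1)$$
*and*
$$W_2^2(p_G,p_X)=(1+o(1))\,d\,\min\big\{\sigma^2-\hat\sigma^2,\ s(L^{2r/d}-1)\big\}.\tag{3}$$

By passing to subsequences, (3) holds even if $\frac rd\log L$ does not converge.

The teacher's error in this regime is $(1+o(1))d\sigma^2$. When $R=0$, the student's error is asymptotic to $2sr\log L$. It beats the teacher, but loses to (2) by an unbounded factor. The bottleneck stops removing noise, to leading order, exactly at
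$$R_c=\tfrac12\log(A_0/s).$$
Below this threshold, the removal of noise costs signal.

**Corollary 1 (Signal loss).** *In Theorem 1, if $R<R_c$, then*
$$\frac{v_1^*+s}{v_0^*+s}<\frac{A_1}{A_0}\qquad\text{and}\qquad v_1^*\,(\sigma^2-\hat\sigma^2-v_0^*)<\frac1{\mathbb E_t(\sigma^2+\sigma_t^2)^{-2}}\le\frac{4\sigma^4}{\mathbb P(\sigma_t\le\sigma)}.$$
*If $R\ge R_c$, the two ratios in the first inequality are equal.*

The first inequality says that $q_0$ has a smaller ratio of signal energy to noise energy than $\pi_0$. The second bounds the product of signal retained and noise removed. For example, suppose that a fixed fraction of the schedule lies below $\sigma$ and that the bottleneck removes a fixed fraction of the noise variance $\sigma^2$. Then the student keeps signal energy $O(\sigma^2)$ per direction, against the true value $1$.

The loss of signal can outweigh the entire gain, even for a small Lipschitz constant.

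**Theorem 2 (A student worse than its teacher).** *Fix $\theta\in[0,1)$, $\rho>0$ and $\sigma_{\max}>0$. Under Assumptions 1 and 3, let $r\to\infty$ with*
$$L=2,\qquad d=r^2,\qquad\sigma=1/d,\qquad\hat\sigma=\theta\sigma,\qquad\sigma_t=(\rho\sigma)^{1-t}\sigma_{\max}^t.$$
*Then $W_2^2(p_Y,p_X)\le r^{-2}$, whereas every near-optimal sequence satisfies*
$$\liminf\frac{W_2^2(p_G,p_X)}r\ge c(\theta,\rho)>0.$$
*Moreover, $c(0,\rho)\to1$ as $\rho\to0$.*

The generator that always outputs zero has error exactly $r$. So for the objective analyzed in [1] and small $\rho$, the optimal student is at best marginally better than that generator.

*Proof sketch of Theorems 1 and 2.* De Bruijn's identity turns the loss into an average of entropy increments plus a second-moment term. The EPI then shows that no generator beats the best Gaussian with the same information budget. A random field, modified to be Lipschitz, matches that Gaussian's loss up to $o(wr)$. The remaining problem is convex in two variables, and its optimality condition is $\kappa_1=\kappa_0$. In Theorem 2, this condition leaves only $O(1)$ nats for each signal direction, so the rate-distortion bound forces error of order $r$. Complete proofs are in Appendix B.

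## 5 Numerical Illustration

Table 1 evaluates the limits in Theorem 1. No networks were trained.

**Table 1.** Limiting energies for $\sigma=0.2$ and the geometric schedule from $0.002$ to $80$. Clean data have $v_0=0$ and $v_1=1$. Entries are rounded.

| Student | $\hat\sigma$ | $R$ | Noise $v_0$ | Signal $v_1$ |
|---|---|---|---|---|
| Linear | 0 | – | 0 | 1.04 |
| Lipschitz | 0 | 0 | 0 | $2\times10^{-12}$ |
| Lipschitz | 0 | 4.26 | 0.020 | 0.029 |
| Lipschitz | 0 | 4.553 | 0.036 | 0.23 |
| Lipschitz | 0 | $\ge4.61$ | 0.040 | 1.04 |
| Linear | 0.19 | – | 0 | 1.004 |
| Lipschitz | 0.19 | 0 | 0 | 0.20 |

A student that reproduces 90% of the noise still has less than a quarter of the signal energy. In the last row, underestimating $\sigma$ by 5% costs 80% of the signal energy.

## 6 Conclusion

We determined the high-dimensional error of Fisher distillation over Lipschitz generators in the Gaussian model of [1], for convex schedules. The subspace recovery proved there depends on linearity as well as on the bottleneck. With a nonlinear decoder and an underestimated noise level, the optimal student can lose most of the signal and be much worse than its teacher. Appendix A discusses the scope of these results.

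# Appendix

## A Discussions and Limitations

**Known Noise Level.** If $\hat\sigma=\sigma$, the clean distribution has zero loss. Our results therefore do not conflict with the image experiments of [1]. They show that a bottleneck alone cannot replace accurate re-corruption.

**Architecture and Training.** We optimize over all Lipschitz maps. The maps we construct may require very large networks, and a particular architecture or training procedure may regularize further.

**Schedules and Regimes.** Assumption 2 excludes constant and log-normal schedules. Our results are asymptotic, and they do not cover $r$ proportional to $d$.

## B Proofs

For a generator $G$, write $Y_u=G(Z)+\sqrt{s+u}\,W$ and $a_i=s+v_i(G)$. Define
$$c_i=\mathbb E_t(A_i+u_t)^{-2},\qquad f_i(a)=\mathbb E_t\Big[\frac1{a+u_t}-\frac2{A_i+u_t}+\frac{a+u_t}{(A_i+u_t)^2}\Big].$$
Then $\kappa_i(a)=-af_i'(a)$. Expanding the square in (1) and integrating the cross term by parts gives
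$$\mathcal L(G)=\mathbb E_t\,\mathsf J(Y_{u_t})+\sum_id_i\,\mathbb E_t\Big[-\frac2{A_i+u_t}+\frac{a_i+u_t}{(A_i+u_t)^2}\Big].\tag{4}$$
We first establish four lemmas.

**Lemma 1.** *There is a bounded random variable $B>0$ with $\mathbb E[1/B]=w$ such that $u_t$ has the law of $UB$, where $U$ is an independent uniform variable on $[0,1]$. Consequently,*
$$\mathbb E_t\,\mathsf J(Y_{u_t})=\mathbb E_B\,\frac2B\big[\mathsf H(Y_B)-\mathsf H(Y_0)\big],\tag{5}$$
$$\kappa_i(a)=\mathbb E\Big[\frac1{a+B}-\frac a{A_i(A_i+B)}\Big],\qquad c_i=\mathbb E\,\frac1{A_i(A_i+B)}.\tag{6}$$
*In particular, $\kappa_i'\le-c_i$, $\kappa_i(A_i)=0$, $\kappa_0(a)<\kappa_1(a)<\min\{w,1/a\}$ and $c_i\le w/s$.*

*Proof.* The distribution function of $u_t$ is the inverse of $t\mapsto u_t$, so it is concave on $[0,\infty)$. Thus $u_t$ has a nonincreasing density $p$ of bounded support, with $p(0+)=w$. Give $B$ the law $-b\,dp(b)$ on $(0,\infty)$, as in Khinchine's representation. Then $p(u)=\mathbb E[B^{-1}\mathbf 1\{B>u\}]$, which is the density of $UB$. Integrating over $U$ gives (6) and, by de Bruijn's identity, (5). The last claims follow from (6) and $s<A_0<A_1$. ∎

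**Lemma 2** ([8, 9]). *Every $L$-Lipschitz $G$ satisfies $2\,\mathsf I(Z;Y_0)\le K$.*

*Proof.* Efroimovich's inequality [9, §2.2] states that
$$\frac{e^{2\mathsf H(Z|Y_0)/r}}{2\pi e}\ge\frac r{\mathsf J(Z)+\mathbb E\,\mathcal I(Z)},$$
where $\mathcal I(z)$ is the trace of the Fisher information matrix of the observation at parameter $z$. Here $\mathsf J(Z)=r$, and $\mathcal I(z)=\|\nabla G(z)\|_F^2/s\le rL^2/s$ almost everywhere. Subtract the resulting bound on $\mathsf H(Z|Y_0)$ from $\mathsf H(Z)=\frac r2\log(2\pi e)$. ∎

**Lemma 3.** *For every $L$-Lipschitz $G$, there are $x_0,x_1\ge0$ with $se^{x_i}\le a_i$, $\sum_id_ix_i\le K$ and $rx_1=2\,\mathsf I(P_1G(Z);P_1Y_0)$, such that*
$$\mathcal L(G)\ge\sum_id_i\big[f_i(se^{x_i})+c_i(a_i-se^{x_i})\big].$$

*Proof.* Regard $P_iY_u$ as a vector in $\mathbb R^{d_i}$. Define $b_i=se^{x_i}$ by
$$\mathsf H(P_1Y_0)=\tfrac{d_1}2\log(2\pi eb_1),\qquad\mathsf H(P_0Y_0\mid P_1Y_0)=\tfrac{d_0}2\log(2\pi eb_0).$$
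This gives the stated value of $rx_1$. Conditioning on $Z$ shows that $b_i\ge s$, and the Gaussian maximum-entropy bound shows that $b_i\le a_i$. By the chain rule and Lemma 2, $\sum d_ix_i=2\,\mathsf I(Z;Y_0)\le K$.

For fixed $B$, realize $Y_B$ as $Y_0+\sqrt BW'$. Given $P_1Y_0$, the vectors $P_1Y_B$ and $P_0Y_B$ are independent. Therefore
$$\mathsf H(Y_B)\ge\mathsf H(P_1Y_B)+\mathsf H(P_0Y_B\mid P_1Y_0)\ge\sum_i\tfrac{d_i}2\log\big(2\pi e(b_i+B)\big).$$
The second inequality is the EPI. For the conditional term, we apply it at each value of $P_1Y_0$ and use the convexity of $x\mapsto\log(e^x+B)$. By (5),
$$\mathbb E_t\,\mathsf J(Y_{u_t})\ge\sum_id_i\,\mathbb E\,\frac{\log(1+B/b_i)}B=\sum_id_i\,\mathbb E_t\,\frac1{b_i+u_t}.$$
Substitute this into (4). ∎

**Lemma 4 (Sharp Lipschitz construction).** *Fix $\epsilon,\bar\lambda>0$. Consider a sequence of $d\times d$ matrices $0\preceq\Lambda\preceq\bar\lambda I$ and $0\preceq Q\preceq I$, with $T=\operatorname{tr}\Lambda$ satisfying $T/r\to\infty$ and $T=o(r^2)$. Put $N=\det(I+\Lambda)^{1/(2r)}$. Then there are $(1+\epsilon)N$-Lipschitz maps $G:\mathbb R^r\to\mathbb R^d$ such that*
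$$\mathbb E\big[G(Z)^TQG(Z)\big]-\mathsf I(Z;G(Z)+W)\le\operatorname{tr}(Q\Lambda)-r\log N+o(r).$$

*Proof.* Constants may depend on $\epsilon$ and $\bar\lambda$. Put $\tau=T/r$ and $\ell=\sqrt T/N$. Then $\tau\to\infty$, $\tau=o(r)$, and
$$\frac{\tau}{2(1+\bar\lambda)}\le\log N\le\frac\tau2.\tag{7}$$
Let $F=\Lambda^{1/2}(\xi_1,\dots,\xi_d)^T$, where the $\xi_j$ are independent smooth centered Gaussian fields on $\mathbb R^r$ with covariance $\exp(-|z-z'|^2/2\ell^2)$. Take $F,Z,W$ independent. Let $\mathsf I_F$ denote $\mathsf I(Z;F(Z)+W)$ for a fixed realization of $F$. Steps 1–3 prove that
$$\mathbb E\,\mathsf I_F\ge r\log N-o(r),\tag{8}$$
and Step 4 enforces the Lipschitz bound.

**Step 1: Conditioning on the value and the Jacobian.** Set $X=F(Z)$, $D=\ell\,\nabla F(Z)$ and $Y=X+W$. The $r+1$ columns of $[X,D]$ are independent $\mathcal N(0,\Lambda)$ vectors. For $h\in\mathbb R^r$, put
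$$k=e^{-|h|^2/2},\qquad\eta=1-k^2(1+|h|^2),\qquad m=k(X+Dh)-X.$$
Note that $0\le\eta\le\min\{1,|h|^4\}$. By Gaussian regression, given $(Z,X,D)$, the vector $F(Z+\ell h)$ has law $\mathcal N(X+m,\eta\Lambda)$.

Write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density and $\varphi$ for a standard Gaussian density. Given $F$, the density of $Y$ is $q_F(y)=\int\varphi(z)\varphi(y-F(z))\,dz$. Hence $\mathbb E\,\mathsf I_F=-\mathbb E\log[q_F(Y)/\varphi(W)]$. Jensen's inequality, conditionally on $(Z,X,D,W)$, gives
$$\mathbb E\,\mathsf I_F\ge-\mathbb E\log\mathcal Z,\qquad\mathcal Z=\int\ell^r\varphi(Z+\ell h)\,e^{\Psi(h)}\,dh,\qquad\Psi(h)=\log\frac{\varphi_{I+\eta\Lambda}(W-m)}{\varphi(W)}.$$
With $M_\eta=(I+\eta\Lambda)^{-1}$, we have
$$\Psi(h)=\tfrac12\big[W^T(I-M_\eta)W-\log\det(I+\eta\Lambda)\big]+W^TM_\eta m-\tfrac12m^TM_\eta m.$$
The bracket vanishes at $\eta=0$, and its derivative in $\eta$ is $W^T\Lambda M_\eta^2W-\operatorname{tr}(\Lambda M_\eta)$. Since $M_\eta^2\preceq M_\eta$,
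$$\Psi(h)\le\Delta+W^TM_\eta m-\tfrac12m^TM_\eta m,\qquad\Delta:=\tfrac12\int_0^1\big|W^T\Lambda M_y^2W-\operatorname{tr}(\Lambda M_y^2)\big|\,dy.\tag{9}$$
Each of these quadratic forms has variance at most $2\bar\lambda T$. Thus $\mathbb E\Delta=O(\sqrt T)=o(r)$.

We also need
$$\Psi_\infty:=\log\frac{\varphi_{I+\Lambda}(Y)}{\varphi(W)}\le-r\log N+\Delta',\qquad\Delta':=\tfrac12\big||W|^2-Y^TM_1Y\big|.$$
In an eigenbasis of $\Lambda$, the expression $|W|^2-Y^TM_1Y$ is a sum of independent centered terms with variances $4\lambda_j/(1+\lambda_j)$. Thus $\mathbb E\Delta'\le\sqrt T=o(r)$.

**Step 2: A typical event.** Let $\Pi$ project onto the column span of $[X,D]$. This span contains $m$ and is independent of $W$. Put $\zeta^2=\int_0^1|\Pi\Lambda M_y^2W|^2dy$. Cauchy–Schwarz gives $|\Pi(M_\eta-I)W|\le\sqrt\eta\,\zeta$, so (9) implies
$$\Psi(h)\le\Delta+(|\Pi W|+\zeta)|m|-\frac{|m|^2}{2(1+\bar\lambda)}.\tag{10}$$
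Let $\delta=\max\{\tau^{-1/4},(\tau/r)^{1/4}\}\to0$. Let $\Omega$ be the event that
$$\big||Z|^2-r\big|\le\delta r,\qquad|\Pi W|^2\le(1+\delta)r,\qquad\zeta^2\le2\bar\lambda^2r,\qquad\big\|[X,D]^T[X,D]-TI\big\|\le\delta T.$$

Given $\Pi$, the variable $\zeta^2$ is a positive semidefinite quadratic form in $W$ with trace at most $\bar\lambda^2(r+1)$ and norm at most $\bar\lambda^2$. By Chebyshev's inequality, the first three conditions fail with probability $O(1/(\delta^2r))$. By Bernstein's inequality on a $1/4$-net of the unit sphere [17], the fourth fails with probability at most $2\cdot9^{r+1}e^{-c\delta^2T}$, which is eventually below $e^{-r}$. Hence $\mathbb P(\Omega^c)=o(1/\tau)$.

Maximizing (10) over $|m|$ gives
$$\log\mathcal Z\le\Delta+\tfrac{1+\bar\lambda}2(|\Pi W|+\zeta)^2,$$
and the last term has $L^2$ norm $O(r)$. Using (7), we obtain
$$\mathbb E\big[\mathbf 1_{\Omega^c}(\log\mathcal Z+r\log N)\big]\le\mathbb E\Delta+O(r)\sqrt{\mathbb P(\Omega^c)}+\tfrac T2\,\mathbb P(\Omega^c)=o(r).\tag{11}$$

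**Step 3: Three ranges of distance.** Work on $\Omega$. All error terms in this step are uniform in $h$ and over $\Omega$. For $|h|\le\tau$, (7) gives $\ell|h|\le\sqrt r\,\tau^{3/2}/N=o(\sqrt r)$. Hence
$$\ell^r\varphi(Z+\ell h)\le N^{-r}\Big(\frac T{2\pi e}\Big)^{r/2}e^{o(r)}\qquad(|h|\le\tau).\tag{12}$$

*Near range: $|h|\le\tau^{-1/4}$.* Here $\eta\le1/\tau$ and $|m-Dh|=(1-k)|X+Dh|=o(\sqrt T|h|)$. It follows that $m^TM_\eta m\ge(1-o(1))T|h|^2$, and that
$$W^TM_\eta m-W^TDh\le|\Pi W|\,|m-Dh|+\sqrt\eta\,\zeta|m|=o(\sqrt{rT}|h|)=o(r+T|h|^2).$$
By (9),
$$\Psi(h)\le\Delta+o(r)+W^TDh-\tfrac12(1-o(1))T|h|^2.$$
Also $|D^TW|^2\le\|D\|^2|\Pi W|^2\le(1+o(1))Tr$. Integrating the Gaussian upper bound for $e^\Psi$ over all of $\mathbb R^r$ therefore gives at most $(2\pi e/T)^{r/2}e^{\Delta+o(r)}$. By (12), this range contributes at most $N^{-r}e^{\Delta+o(r)}$ to $\mathcal Z$.

*Middle range: $\tau^{-1/4}<|h|\le\tau$.* Here
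$$|m|^2\ge(1-\delta)T\big[(1-k)^2+k^2|h|^2\big]\ge cT\min\{1,|h|^2\}\ge cr\sqrt\tau.$$
So (10) gives $\Psi(h)\le\Delta-c'r\sqrt\tau$. The ball of radius $\tau$ has volume at most $(2\pi e\tau^2/r)^{r/2}$. By (12), the contribution is eventually at most
$$N^{-r}\tau^{3r/2}e^{\Delta-c'r\sqrt\tau+o(r)}\le N^{-r}e^\Delta.$$

*Far range: $|h|>\tau$.* Eventually $1-\eta\le\tau^{-4}$ throughout this range. The vector $m'=k(X+Dh)$ then satisfies $|m'|^2\le2T(1-\eta)\le2T\tau^{-4}$. Since $W-m=Y-m'$ and $M_\eta\succeq M_1$,
$$\Psi(h)-\Psi_\infty\le\tfrac12(1-\eta)T+Y^TM_1m'\le\tfrac12T\tau^{-4}+(|X|+|\Pi W|+\zeta)|m'|=O(T/\tau^2)=o(r).$$
The weight $\ell^r\varphi(Z+\ell h)$ integrates to one, so the contribution is at most $N^{-r}e^{\Delta'+o(r)}$.

Adding the three ranges gives $\log\mathcal Z+r\log N\le\Delta+\Delta'+o(r)$ on $\Omega$. Together with (11), this proves (8).

**Step 4: Enforcing the Lipschitz bound.** Define the closed set
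$$S=\Big\{z:\ |F(z)|\le2\sqrt T,\ \ \sup_{|h|\le4}\|\nabla F(z+\ell h)\|\le(1+\epsilon)N\Big\}.$$
Fix $z$. Consider the Gaussian process $\omega^T\ell\nabla F(z+\ell h)e$, indexed by unit vectors $\omega,e$ and by $|h|\le4$. In the variable $h$, unit directional derivatives of $\xi_j(z+\ell h)$ have variance $1$, and second directional derivatives have variance at most $3$. The increments of the process therefore have variance at most
$$|\Lambda^{1/2}(\omega-\omega')|^2+\bar\lambda\big(2|e-e'|^2+6|h-h'|^2\big).$$
By the Sudakov–Fernique comparison [17], its expected supremum is at most $\sqrt T+12\sqrt{\bar\lambda r}=(1+o(1))\ell N$. Its pointwise variance is at most $\bar\lambda$. Gaussian concentration, applied to this supremum and to $|F(z)|$, gives $\mathbb P(z\notin S)\le2e^{-cT}$.

The restriction $F|_S$ is $(1+\epsilon)N$-Lipschitz. For points within distance $4\ell$, this follows from the derivative bound. For other pairs, $|F(z)-F(z')|\le4\sqrt T=4\ell N\le N|z-z'|$.

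By Kirszbraun's theorem, $F|_S$ extends to $\mathbb R^r$ with the same constant. Project the extension onto the ball of radius $2\sqrt T$ and call the result $G$. If $S$ is empty, take $G=0$. In either case, $G=F$ on $S$.

Fix $F$ and condition on $\mathbf 1_{Z\in S}$. The chain rule and the bound $\mathsf I(X;X+W)\le\frac12\mathbb E|X|^2$ give
$$\mathsf I_G\ge\mathbb P(Z\in S)\,\mathsf I(Z;Y\mid Z\in S)\ge\mathsf I_F-\log2-\tfrac12\mathbb E_Z\big[|F(Z)|^2\mathbf 1_{Z\notin S}\big].$$
Consequently,
$$\mathbb E_Z[G^TQG]-\mathsf I_G\le\mathbb E_Z[F^TQF]-\mathsf I_F+\log2+\mathbb E_Z\big[(4T+\tfrac12|F|^2)\mathbf 1_{Z\notin S}\big].$$
By Cauchy–Schwarz, the last term has mean $O(Te^{-cT/2})$ over $F$. By (8), the whole right side has mean at most $\operatorname{tr}(Q\Lambda)-r\log N+o(r)$. Choose a realization of $F$ for which it does not exceed its mean. ∎

### B.1 Proof of Theorem 1

We reduce the loss to a convex program, show that its value is nearly attained, and then identify the minimizers and their error. The first two steps allow all parameters to vary, so they also apply to Theorem 2.

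**Reduction to a convex program:** Let $g_i(x)=f_i(se^x)$. By Lemma 1, $g_i'(x)=-\kappa_i(se^x)$, and $g_i''\ge sc_i$ on $[0,\infty)$. Hence
$$V=\min\Big\{\sum_id_ig_i(x_i):\ x_i\ge0,\ \sum_id_ix_i\le K\Big\}$$
has a unique minimizer $x^*$. The Karush–Kuhn–Tucker conditions give $\mu\ge0$ with
$$\kappa_i(se^{x_i^*})\le\mu\quad(\text{with equality if }x_i^*>0),\qquad\mu\Big(K-\sum_id_ix_i^*\Big)=0.\tag{13}$$
Thus $se^{x_i^*}\le A_i$, with equality for both $i$ if the budget constraint is slack. It follows that
$$\sum_id_ix_i^*=\min\Big\{K,\ \sum_id_i\log(A_i/s)\Big\}.\tag{14}$$
For $x\ge0$, define
$$\Gamma_i(x)=\int_{x_i^*}^x\big(\mu-\kappa_i(se^y)\big)\,dy\ \ge\ \tfrac12sc_i(x-x_i^*)^2.$$
For every $L$-Lipschitz $G$, Lemma 3 and (13) yield
$$\mathcal L(G)-V\ge\sum_id_i\big[\Gamma_i(x_i)+c_i(a_i-se^{x_i})\big]+\mu\Big(K-\sum_id_ix_i\Big).\tag{15}$$
Every term on the right is nonnegative.

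**Matching upper bound:** We claim that
$$x_0^*,x_1^*=O(1),\quad d_0x_0^*/r\to\infty,\quad K=o(r^2)\qquad\Longrightarrow\qquad\inf_G\mathcal L(G)\le V+o(wr).\tag{16}$$
Fix $\epsilon>0$ and set
$$y_1=x_1^*,\qquad y_0=x_0^*-3\epsilon r/d_0,\qquad b_i=se^{y_i},\qquad\Lambda=\sum_i(e^{y_i}-1)P_i.$$
Eventually $y_0>0$. The norm of $\Lambda$ is bounded, and its trace is comparable to $\sum d_iy_i$. So Lemma 4 applies.

Let $\tilde G$ be the resulting map, for a matrix $Q$ specified below, and put $G=\sqrt s\,\tilde G$. Since $2r\log N\le K-3\epsilon r$, the Lipschitz constant of $G$ is at most $(1+\epsilon)e^{-3\epsilon/2}\sqrt{s+L^2}$. This is eventually at most $L$, because $K/r\to\infty$ implies $s/L^2\to0$.

Write $\mathsf I=\mathsf I(Z;\tilde G(Z)+W)$. Then
$$\mathsf H(Y_0)=\sum_i\tfrac{d_i}2\log(2\pi eb_i)-(r\log N-\mathsf I).$$
The maximum-entropy bound and the concavity of the logarithm give
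$$\mathsf H(Y_B)\le\sum_i\frac{d_i}2\Big[\log\big(2\pi e(b_i+B)\big)+\frac{a_i-b_i}{b_i+B}\Big].$$
Substituting both into (4) and (5), we get
$$\mathcal L(G)\le\sum_id_ig_i(y_i)+2w(r\log N-\mathsf I)+\sum_i\gamma_id_i(a_i-b_i),\qquad\gamma_i=c_i+\mathbb E\frac1{B(b_i+B)}\le\frac{2w}s.$$
Choose $Q=\frac s{2w}\sum_i\gamma_iP_i$, so that $0\preceq Q\preceq I$. The last sum equals $2w\big(\mathbb E[\tilde G^TQ\tilde G]-\operatorname{tr}(Q\Lambda)\big)$. Lemma 4 and $-g_0'\le w$ now give
$$\mathcal L(G)\le V+3\epsilon wr+o(wr).$$
Since $\epsilon$ is arbitrary, (16) follows.

**Limits of near-minimizers:** Assume the hypotheses of Theorem 1, so that $s,w,c_i,A_i$ are constants. Both $x_i^*$ are bounded, and $K=2r\log L+O(r)=o(r^2)$. By (14),
$$d_0x_0^*=\min\{K,\ d_0\log(A_0/s)\}+O(r).$$
Therefore $d_0x_0^*/r\to\infty$ and $se^{x_0^*}\to a_0^*$. In particular, $x_0^*>0$ eventually, so $\mu=\kappa_0(se^{x_0^*})\to\kappa_0(a_0^*)$.

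The number $a_1^*$ exists and is unique, because $\kappa_1$ is strictly decreasing and $\kappa_1(a_0^*)>\kappa_0(a_0^*)\ge0=\kappa_1(A_1)$. Since $\kappa_1(s)>\kappa_0(s)\ge\mu$, condition (13) forces $x_1^*>0$. Thus $\kappa_1(se^{x_1^*})=\mu$, and $se^{x_1^*}\to a_1^*$.

For near-optimal $G$, (16) shows that the left side of (15) is $o(r)$. Hence
$$x_i-x_i^*\to0,\qquad d_i(a_i-se^{x_i})=o(r),\qquad\mu\Big(K-\sum_id_ix_i\Big)=o(r).\tag{17}$$
The first two statements give $v_i(G)\to a_i^*-s$.

**Wasserstein error:** The clean distribution is centered and supported on the range of $P_1$. Projecting by $P_0$ gives a lower bound on the error, and the independent coupling gives an upper bound:
$$d_0v_0\le W_2^2(p_G,p_X)\le d_0v_0+r(v_1+1).$$
If $R>0$, then $v_0^*>0$, and (3) follows from $r=o(d)$.

If $R=0$, then $\mu\to\kappa_0(s)>0$. So (17) gives $d_0x_0=K+O(r)$, with $x_0\to0$. Consequently,
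$$d_0v_0=d_0s(e^{x_0}-1)+o(r)\sim2sr\log L\sim ds(L^{2r/d}-1).$$
This dominates $r$, which proves (3) in the remaining case. ∎

### B.2 Proof of Corollary 1

If $R\ge R_c$, then $a_i^*=A_i$ for both $i$. Otherwise, put $\vartheta=a_0^*/A_0<1$. By (6),
$$\kappa_i(\vartheta A_i)=\mathbb E\Big[\frac1{\vartheta A_i+B}-\frac\vartheta{A_i+B}\Big].$$
The integrand has derivative $-\vartheta(\vartheta A_i+B)^{-2}+\vartheta(A_i+B)^{-2}<0$ in $A_i$. Thus $\kappa_1(\vartheta A_1)<\kappa_0(a_0^*)=\kappa_1(a_1^*)$, so $a_1^*<\vartheta A_1$. This is the first inequality.

For the second, Lemma 1 gives
$$1/a_1^*>\kappa_1(a_1^*)=\kappa_0(a_0^*)\ge c_0(A_0-a_0^*)=c_0(\sigma^2-\hat\sigma^2-v_0^*).$$
Finally, $v_1^*<a_1^*$ and $c_0=\mathbb E_t(\sigma^2+\sigma_t^2)^{-2}\ge\mathbb P(\sigma_t\le\sigma)/(4\sigma^4)$. ∎

### B.3 Proof of Theorem 2

Coupling a clean sample with its noisy version gives $W_2^2(p_Y,p_X)\le d\sigma^2=r^{-2}$.

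**Rescaling:** Put $\nu=\log(\sigma_{\max}^2/\sigma_{\min}^2)\to\infty$. For large $r$, the schedule satisfies Assumption 2 with $w=1/(\nu\sigma_{\min}^2)$. Define the constants
$$\alpha=\frac s{\sigma_{\min}^2}=1+\frac{\theta^2}{\rho^2},\qquad\beta=\frac{A_0}{\sigma_{\min}^2}=1+\frac1{\rho^2}>\alpha,$$
and the function
$$\psi(a)=a\int_1^\infty\frac{dy}{y(a+y-1)^2}=\int_1^\infty\frac{y-1}{a+y-1}\,\frac{dy}{y^2}.$$
The second form follows by integration by parts. It shows that $\psi$ is continuous and decreases strictly to zero.

The substitution $y=e^{\nu t}$ gives
$$\frac{\kappa_i(a\sigma_{\min}^2)}w=a\int_1^{e^\nu}\Big[\frac1{(a+y-1)^2}-\frac1{(A_i/\sigma_{\min}^2+y-1)^2}\Big]\frac{dy}y.$$
Locally uniformly in $a>0$, this tends to $\psi(a)$ for $i=1$, and to $\psi(a)-\frac a\beta\psi(\beta)$ for $i=0$.

Since $\alpha<\beta$, there is a unique $\bar a>\alpha$ with
$$\psi(\bar a)=\psi(\alpha)-\tfrac\alpha\beta\psi(\beta)>0.$$
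Set $c(\theta,\rho)=\alpha/\bar a$. If $\theta=0$ and $\rho\to0$, then $\alpha=1$ and $\beta\to\infty$, so $c(0,\rho)\to1$.

**Information in the signal:** We have $K=\Theta(r\log r)$, which is $o(r^2)=o(d)$. Thus $x_0^*\le K/d_0\to0$, and (13) gives $\liminf\mu/w\ge\psi(\bar a)$.

Fix $a'>\bar a$ and put $x'=\log(a'/\alpha)>0$. Since $\kappa_1$ is decreasing, there is a constant $c'>0$ such that, eventually,
$$\mu-\kappa_1(se^x)\ge c'w\qquad\text{for all }x\ge x'.$$
By (13), $x_1^*<x'$. By (14), $d_0x_0^*=K-O(r)$. So (16) applies.

As $w\to\infty$, every near-optimal $G$ has $\mathcal L(G)-V=o(wr)$. Then (15) gives
$$c'wr\,(x_1-x')_+\le r\,\Gamma_1(x_1)=o(wr).$$
Letting $a'\downarrow\bar a$ proves $\liminf e^{-x_1}\ge c(\theta,\rho)$.

**Wasserstein error:** Couple $X\sim p_X$ optimally with $G(Z)$, independently of $W$. By data processing and Lemma 3, $\mathsf I(X;P_1Y_0)\le rx_1/2$. For a standard Gaussian vector $X$ in $r$ dimensions, the rate-distortion bound [7] states that $\mathbb E|X-X'|^2\ge re^{-2\mathsf I(X;X')/r}$ for every $X'$. Therefore
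$$re^{-x_1}\le\mathbb E|X-P_1Y_0|^2\le W_2^2(p_G,p_X)+rs.$$
Dividing by $r$ and using $s\to0$ completes the proof. ∎
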